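# Backward Euler Has Optimal Order for Explicit Convex Gradient Systems under the Strong Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Higher order formulas, such as Rosenbrock methods, are meant to follow a stiff gradient system more accurately than first order ones. We ask whether this gain can be uniform in the stiffness when the potential is given by an explicit formula. We consider convex potentials $\sum_i \ell(a_i^Tx-b_i)$ with $L$ bits of rational data, where $\ell$ is the logistic loss or a fixed integer power $p\ge2$ of the hinge loss. The backward Euler method computes the state at time one, and the equilibrium reached in a feasible hinge problem, to scaled accuracy $\varepsilon$ in time $\varepsilon^{-1}\operatorname{poly}(L,\log\varepsilon^{-1})$. We prove that, under the strong exponential time hypothesis, no algorithm can replace $\varepsilon^{-1}$ by $\varepsilon^{-1+\delta}$ with $\delta>0$. The proof makes a convex gradient system decode a tree of Reed–Solomon codewords. For general smooth convex potentials accessed through derivative and proximal oracles, it gives the same barrier unconditionally, for randomized and quantum algorithms, in dimension $O_\delta(\log\varepsilon^{-1})$.

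**Keywords:** Gradient system, order barrier, stiffness, Rosenbrock method, backward Euler method, fine-grained complexity.

## 1. Introduction

One way to minimize a smooth function $f$ on $R^n$ is to integrate the gradient system

$$x'(t)=-\nabla f(x(t)),\qquad x(0)=x_0. \tag{1.1}$$

Pseudo-transient continuation [19] and its trust region variant [11] do this with the linearized backward Euler formula. Luo, Kelley, Liao and Tam [21] use a second order Rosenbrock formula instead. They argue that the higher order gives a more accurate transient, and that following the flow leads to the physical equilibrium, the one that $x(t)$ actually approaches.

The classical error bounds behind this argument contain derivatives of $f$, which are huge in a stiff problem. The theory of B-convergence (see [9]) removes them for suitable implicit methods, but keeps higher derivatives of the exact solution. For convex $f$, the backward Euler method has a first order error bound that needs neither [22, 23]. It is therefore natural to ask whether any method has a uniform bound of higher order. In practice the potential is usually known by a formula, so we allow the method to read this formula and to use it in any way.

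We study the potentials

$$f(x)=\sum_i \ell(a_i^Tx-b_i). \tag{1.2}$$

Here $\ell$ is fixed. It is either a *hinge loss* $\ell(r)=r_+^p$ with an integer $p\ge2$, or the *logistic loss* $\ell(r)=\log(1+e^r)$. Thus $f$ is convex, and it is of class $C^{p-1}$ or real analytic. The data $a_i,b_i,x_0$ are rational, with total bit length $L$, so the stiffness may be exponential in $L$. Given these data and a tolerance $\varepsilon\in\{1/2,1/4,\dots\}$, we consider two problems.

**Problem T (transient).** Compute $x(1)$ with error at most $\varepsilon(1+\|\nabla f(x_0)\|)$.

**Problem E (equilibrium).** For a hinge loss with $\Omega=\{x: a_i^Tx\le b_i\ \forall i\}$ nonempty, compute $x_\infty=\lim_{t\to\infty}x(t)$ with error at most $\varepsilon(1+\operatorname{dist}(x_0,\Omega))$.

We say that an algorithm has *uniform order* $r$ if it runs in time

$$(L+\log\varepsilon^{-1})^{O(1)}\,\varepsilon^{-1/r}. \tag{1.3}$$

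The backward Euler method has uniform order one (Theorem 2.3). Our main result, Theorem 4.1, is that under the strong exponential time hypothesis (SETH) [13] no algorithm for either problem has uniform order $r>1$. In contrast, *some* equilibrium of Problem E can be found in polynomial time by linear programming. Theorem 4.2 is an unconditional counterpart for smooth convex potentials given by oracles, in logarithmic dimension.

Earlier lower bounds are of two kinds. Those of information-based complexity give sharp exponents, but hide the right-hand side from the algorithm. For nonstiff Lipschitz systems in fixed dimension, the optimal order is $1$ for deterministic algorithms, $3/2$ for randomized ones, and essentially $2$ for quantum ones [10, 16, 17]. Such bounds say nothing about an algorithm that can read a short formula for $f$. Bounds of the second kind apply to such algorithms. They show PSPACE-hardness for Lipschitz initial value problems [18], the path of the simplex method [7], and online gradient descent [5], but they do not identify an exponent of $\varepsilon$. We know of no earlier result that determines the optimal order of integration for an explicitly given class of stiff systems.

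The difficulty is to lose nothing in the exponent. Informally, convexity allows an independent event of duration $h$ to move the state by only about $h^{3/2}$. Hiding one satisfying assignment among $1/h$ events can therefore exclude only orders above $3/2$. Adding the events along one coordinate gives a larger displacement, but this displacement is an average and can be estimated by sampling. We instead arrange the events as the leaves of a $q$-ary tree in which the children of every node form a codeword. The distance of the code lets the flow replace $q$ signals by one decoded signal that is about $\sqrt q$ times larger. At the root the signal has grown from $h^{3/2}$ to nearly $h$.

Several ingredients are borrowed. The tree is that of the sum-check protocol [20]. Algebraic proof systems were applied to SETH in [24], and to fine-grained hardness of approximation in [2]. Our clock uses iterated sawtooth maps as in [25]. Rapidly decreasing weights are a known way to make an optimization problem evaluate a circuit (see [6]).

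Section 2 gives the upper bound. Section 3 constructs the hard gradient systems, Section 4 derives the two barriers, and Section 5 discusses their scope. All norms are Euclidean, $r_+=\max\{r,0\}$, and $[q]=\{1,\dots,q\}$.

## 2. The backward Euler method

We use the following facts from [4]. For a finite convex function $f$, the inclusion $x'\in-\partial f(x)$ has a unique Lipschitz solution from each initial point, and $\frac{d}{dt}f(x)=-\|x'\|^2$ almost everywhere. The distance from $x(t)$ to any minimizer is nonincreasing. If a minimizer lies at distance $R$ from $x_0$, then $x(t)$ converges and $f(x(t))-\min f\le R^2/(2t)$. For every Lipschitz curve $v$, the subgradient inequality gives

$$\frac12\frac{d}{dt}\|x-v\|^2\le f(v)-f(x)-\langle v',x-v\rangle. \tag{2.1}$$

For Problem E we also use Hoffman's bound [12], $\operatorname{dist}(x,\Omega)\le c_A\max_i(a_i^Tx-b_i)_+$. For rational data one may take $c_A=2^{L^{O(1)}}$.

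**Algorithm 2.1** ***Backward Euler method***

**Step 0: Choose the parameters.** For Problem T, set $T=1$, $\theta=0$ and $h_1=\varepsilon/2$. For Problem E, set $T=(8c_A/\varepsilon)^p$ and $\theta=\varepsilon/2$, and let $h_1\le1$ be the largest power of two with $h_1\|\nabla f(x_0)\|\le\theta$. Set $j=1$.

**Step 1: Take a step.** Let $x_j$ minimize $f(x)+\|x-x_{j-1}\|^2/(2h_j)$.

**Step 2: Update the time step.** If $t_j=h_1+\dots+h_j\ge T$, return $x_j$. Otherwise choose $h_{j+1}\in[(1+\theta/2)h_j,(1+\theta)h_j]$ and repeat Step 1 with $j+1$.

The next estimate is essentially that of Nochetto, Savaré and Verdi [22].

**Lemma 2.2** *With $g_j=\nabla f(x_j)$, we have*

$$\|x(t_J)-x_J\|^2\le\frac12\sum_{j=1}^Jh_j^2\big(\|g_{j-1}\|^2-\|g_j\|^2\big). \tag{2.2}$$

**Proof.** Let $v$ interpolate the $x_j$ linearly, so that $v'=-g_j$ on step $j$. By convexity, the right side of (2.1) is at most

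$$f(v)-f(x_j)-\langle g_j,v-x_j\rangle\le\frac{t_j-t}{h_j}E_j,$$

where

$$E_j=f(x_{j-1})-f(x_j)-h_j\|g_j\|^2\le h_j\langle g_{j-1}-g_j,g_j\rangle\le\frac{h_j}2\big(\|g_{j-1}\|^2-\|g_j\|^2\big).$$

Integration gives (2.2). □

**Theorem 2.3** *Problems T and E have algorithms of uniform order one.*

**Proof.** For Problem T, (2.2) telescopes and gives an error of at most $\varepsilon\|g_0\|/2$.

For Problem E, put $R=\operatorname{dist}(x_0,\Omega)$ and $f_j=f(x_j)$. Convexity gives $f_0\le R\|g_0\|$ and $h_j\|g_j\|^2\le f_{j-1}-f_j$. It also gives $2h_jf_j\le\|x_{j-1}-x^\star\|^2-\|x_j-x^\star\|^2$ for $x^\star\in\Omega$. Summation by parts yields

$$\sum_jh_j^2\|g_j\|^2\le h_1f_0+\theta\sum_jh_jf_j\le\theta R+\theta R^2/2.$$

Since $h_{j+1}^2-h_j^2\le3\theta h_j^2$, summation by parts in (2.2) gives

$$\|x(t_J)-x_J\|^2\le\frac{\theta^2}2+\frac{3\theta^2}2\Big(R+\frac{R^2}2\Big)\le\theta^2(1+R)^2.$$

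For $t\ge T$ we have

$$\|x(t)-x_\infty\|\le2\operatorname{dist}(x(t),\Omega)\le2c_A(R^2/T)^{1/p}\le\varepsilon(1+R)/4.$$

In both problems the number $J$ of steps satisfies (1.3) with $r=1$, and the $h_j$ can be chosen with polynomial bit length. The map $x_{j-1}\mapsto x_j$ is nonexpansive, so it suffices to compute each step within $\varepsilon/(4J)$. Each step is a strongly convex minimization, which the ellipsoid method [8] solves to this accuracy in time polynomial in $L+\log\varepsilon^{-1}$. □

## 3. Gradient systems that sum polynomials

Fix integers $d\ge1$, $k\ge2$, $q=2k^2$ and $1\le H\le q$, and a prime $Q>q$. Let $P$ be a polynomial in $d$ variables over the field $\mathbb F_Q$, of degree at most $k^2$ in each variable. We construct a convex gradient system that computes

$$S=\sum_{b\in[H]^d}P(b)\in\mathbb F_Q. \tag{3.1}$$

**The tree.** The nodes of depth $j$ are the strings $\nu\in[q]^j$, $0\le j\le d$. By convention, the last digit of the root is $1$. We give $\nu$ the label

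$$\lambda(\nu)=\sum_{b\in[H]^{d-j}}P(\nu,b).$$

Thus the leaves carry the values of $P$, and the root carries $S$.

Let $\mathcal C\subset\mathbb F_Q^q$ consist of the vectors of values on $[q]$ of the univariate polynomials of degree at most $k^2$. Distinct words of $\mathcal C$ differ in at least $q-k^2=k^2$ positions. The labels of the children of an internal node $\nu$ form a word $c\in\mathcal C$, and

$$\lambda(\nu)=\Gamma(c):=c_1+\dots+c_H.$$

**The clock.** Put $B=4(q+2)$. Divide $[0,1]$ into $B$ equal cells, forming $q+2$ consecutive groups of four. We define continuous functions $\chi_1,\dots,\chi_{q+2},\tau:R\to[0,1]$, linear on each cell.

- The function $\chi_a$ rises from $0$ to $1$ on the first cell of group $a$, equals $1$ on the second, and falls to $0$ on the third. It vanishes elsewhere.
- In each group $a\le q$, the function $\tau$ rises from $0$ to $1$ on the second cell, equals $1$ on the third, and falls to $0$ on the fourth. It vanishes elsewhere.

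For $z\in R$ set $z_0=z$ and $z_{j+1}=\tau(z_j)$. For $\nu=(a_1,\dots,a_j)$, let $I_\nu$ be the set of $z\in[0,1]$ such that $z_{i-1}$ lies in the second cell of group $a_i$ for every $i\le j$. This is an interval of length $B^{-j}$, which $z\mapsto z_j$ maps affinely and increasingly onto $[0,1]$.

For $b\in\{q+1,q+2\}$, the *pulse* $\pi_{\nu,b}(z)$ equals $\chi_b(z_j)$ on $I_\nu$ and zero elsewhere. The pulses have disjoint supports. As $z$ increases through $I_\nu$, it passes the intervals of the children of $\nu$, if there are any, then $\pi_{\nu,q+1}$, and then $\pi_{\nu,q+2}$.

**The operations.** The state is $u=(z,y)$, where $y$ consists of registers $Y_{j,a}\in R^Q$ for $0\le j\le d$ and $a\in[q]$. Their entries are indexed by $\mathbb F_Q$. A symbol $\sigma$ will be stored at level $j$ as $A_je_\sigma$, where $e_\sigma$ is a coordinate vector and

$$A_j=(k/2)^{d-j}A_d.$$

The number $A_d>0$ is chosen below. An *operation* $o$ consists of a level, a convex function $g_o(y)$ and a *gate* $G_o(z)$. There are three types.

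a) *Write* $(a,\sigma)$ has level $d$ and

$$g_o(y)=A_d-Y_{d,a}(\sigma).$$

Its gate is the sum of $\pi_{\nu,q+1}$ over the leaves with last digit $a$ and label $\sigma$.

b) *Decode* $(j,a)$ has level $j<d$ and

$$g_o(y)=\max_{c\in\mathcal C}\Big\{\sum_{i=1}^qY_{j+1,i}(c_i)-k\,Y_{j,a}(\Gamma(c))\Big\}-\frac{k^2A_{j+1}}2. \tag{3.2}$$

Its gate is the sum of $\pi_{\nu,q+1}$ over the nodes of depth $j$ with last digit $a$.

c) *Erase* $(j,a)$ has level $j<d$ and

$$g_o(y)=\max_{c\in\mathcal C}\sum_{i=1}^qY_{j+1,i}(c_i).$$

Its gate is the sum of $\pi_{\nu,q+2}$ over the same nodes.

At level $0$ we use only $a=1$. Put $\beta_j=4B^{j+1}A_j$ and $\rho_j=qA_j$, and define

$$F(z,y)=-3z+\phi(z)+\sum_o\beta_j\big(g_o(y)-\rho_j(1-G_o(z))\big)_+, \tag{3.3}$$

where $j$ is the level of $o$. We will choose $\phi$ so that $F$ is convex. This rests on the following lemma.

**Lemma 3.1** *Let $w_0(z)=z$ and define finitely many units $w_i(z)=\big(c_i+\sum_{h<i}c_{ih}w_h(z)\big)_+$, $i\ge1$. Suppose that positive weights $\gamma_i$, with $\gamma_0=1$, satisfy*

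$$\sum_{i>h}\gamma_i|c_{ih}|\le\gamma_h/4\qquad\text{for all } h\ge0. \tag{3.4}$$

*Then*

$$\sum_{i\ge1}\gamma_i|w_i(z)-w_i(\tilde z)|\le|z-\tilde z|/3. \tag{3.5}$$

*Moreover, any numbers $w_i$ with $w_0=z$ and $w_i\ge(c_i+\sum_{h<i}c_{ih}w_h)_+$ for $i\ge1$ satisfy*

$$\sum_{i\ge1}\gamma_i(w_i-w_i(z))\ge\frac12\sum_{i\ge1}\gamma_i|w_i-w_i(z)|. \tag{3.6}$$

**Proof.** If $D$ is the left side of (3.5), then (3.4) gives $D\le(|z-\tilde z|+D)/4$. For (3.6), put $\Delta_i=w_i-w_i(z)$. Then $\Delta_i\ge-\sum_{h<i}|c_{ih}||\Delta_h|$, and hence $\Delta_i\ge|\Delta_i|-2\sum_{h<i}|c_{ih}||\Delta_h|$. Multiply by $\gamma_i$, sum, and use (3.4) and $\Delta_0=0$. □

We need two more notions. A *program* is a list of rational affine functions $l_{ih}(u,w_1,\dots,w_{i-1})$. It defines successively

$$w_i(u)=\max_hl_{ih}(u,w_1(u),\dots,w_{i-1}(u)).$$

We call it *exact for $F$* if its last variable satisfies $w_{\rm last}(u)=F(u)$, and if the inequalities $w_i\ge l_{ih}(u,w)$ for all $i,h$ imply $w_{\rm last}\ge F(u)$. In that case $F(u)$ is the minimum of $w_{\rm last}$ subject to linear inequalities in $(u,w)$, so $F$ is convex.

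A *pattern* prescribes the values of some of the digits of a leaf. We say that $P$ is *given by $M$ patterns* if we have a list of $M$ patterns, with repetitions allowed, and a table $\psi:\{0,\dots,M\}\to\mathbb F_Q$ such that, for every leaf $\nu$,

$$P(\nu)=\psi(\text{number of patterns matched by }\nu).$$

Put $W=d+Q^{k^2+1}+M$, with $M=0$ when no patterns are given.

**Lemma 3.2** *One can choose $A_d$, and $\phi$ with $|\phi(z)|\le|z|/3$, so that $F$ is convex and $4$-Lipschitz, and*

$$F(0)=0,\qquad F(z+s,y)\le F(z,y)-\tfrac52s\quad(s\ge0), \tag{3.7}$$

$$A_0\ge W^{-C}(725k^2)^{-d}, \tag{3.8}$$

*where $C$ is an absolute constant. This can be done in either of two ways.*

*(a) If $P$ is given by $M$ patterns, an exact program for $F$ can be computed in time $W^{O(1)}$.*

*(b) For arbitrary $P$, the choice of $\phi$ and $A_d$ can be made independent of $P$.*

**Proof.** We first express the gates by units. The *clock units* of level $j$, $0\le j\le d$, are $(Bz_j-i)_+$ for $0\le i\le B$. Each of $z_{j+1}$ and $\chi_a(z_j)$ is a linear combination of them. The coefficients are second differences of grid values, so they lie in $[-2,2]$.

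Set $\omega_{0,1}=0$ and, for $j\ge1$,

$$\omega_{j,a}=\chi_a(z_{j-1})-1+\sum_{i=0}^{j-2}\big(\chi_1(z_i)+\dots+\chi_q(z_i)-1\big)\le0.$$

For $b\in\{q+1,q+2\}$ we claim that

$$\big(\chi_b(z_j)+\omega_{j,a}\big)_+=\sum_\nu\pi_{\nu,b}(z), \tag{3.9}$$

where $\nu$ ranges over the nodes of depth $j$ with last digit $a$. Both sides vanish if $\chi_b(z_j)=0$. Otherwise $0<z_j<1$, so every $z_i$ with $i<j$ lies in the second or fourth cell of one of the first $q$ groups. Then $\omega_{j,a}=0$ if $z$ belongs to one of these $I_\nu$, and $\omega_{j,a}\le-1$ if it does not. This proves (3.9), which supplies the decode and erase gates.

*Case (a).* For each pattern introduce the unit

$$U_i=\Big(1+\sum(\chi_a(z_{j-1})-1)\Big)_+,$$

where the sum runs over the conditions "digit $j$ equals $a$" of that pattern. On a leaf interval, $U_i$ is the indicator of a match. Next introduce $V_t=(\sum_iU_i-t)_+$ for the integers $-1\le t\le M+1$, and put

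$$D_\sigma=\sum_{t:\,\psi(t)=\sigma}(V_{t-1}-2V_t+V_{t+1}).$$

The summands are the hat functions $(1-|\sum_iU_i-t|)_+$. Hence $0\le D_\sigma\le1$, and on the interval of a leaf $\nu$, $D_\sigma$ is the indicator of $P(\nu)=\sigma$. The gate of write $(a,\sigma)$ is therefore the unit

$$\big(\chi_{q+1}(z_d)+\omega_{d,a}+D_\sigma-1\big)_+.$$

Let $N_1$ bound both the number of operations and the number of units other than clock units. Let $N_2\ge1$ bound the absolute values of the coefficients of those units. We may take $N=8N_1N_2=W^{O(1)}$. Assign weights as follows:

- the clock units of level $j$ get $\bar\gamma_j=(32B^2)^{-j-1}$;
- the $U_i$ get $\bar\gamma_d/N$, and the $V_t$ get $\bar\gamma_d/N^2$;
- the gates of level $j$ get $\bar\gamma_j/N^3$.

In (3.4), the clock units contribute at most $(B+1)\cdot2B\cdot\gamma_h/(32B^2)\le\gamma_h/8$. Every other unit has at most $1/N$ times the weight of any unit that feeds it. These units therefore also contribute at most $\gamma_h/8$, and Lemma 3.1 applies.

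Define $\phi(z)=\sum_{i\ge1}\gamma_i(w_i(z)-w_i(0))$. Let $A_d$ be the largest power of two for which

$$8qN^3(32B^3)^{j+1}A_j^2\le1 \tag{3.10}$$

holds at $j=d$. It then holds for all $j$, because $k^2/4\le32B^3$. Since $B\le8q$,

$$A_0\ge W^{-C}\Big(\frac{k}{2\sqrt{32B^3}}\Big)^d\ge W^{-C}\Big(\frac{k}{256q^{3/2}}\Big)^d,$$

which gives (3.8). From (3.10) we also obtain

$$\beta_j\rho_j\le\frac{\bar\gamma_j}{2N^3},\qquad\beta_j\sqrt{2q}\le2N^{-3/2}. \tag{3.11}$$

By (3.5) and the first inequality, $F+3z$ is $\frac12$-Lipschitz in $z$. Each $g_o$ is $\sqrt{2q}$-Lipschitz, so by the second inequality $F$ is $\frac14$-Lipschitz in $y$. The gates vanish at $z=0$, and $g_o(0)\le\rho_j$. This proves (3.7) and the Lipschitz bound.

The program consists of the units, followed by one variable $v_o=(g_o(y)-\rho_j(1-w_o))_+$ for each operation, where $w_o$ is the variable of its gate. Each $v_o$ is a maximum of at most $|\mathcal C|+1\le W$ affine functions. The last variable is

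$$w_{\rm last}=-3z+\sum_{i\ge1}\gamma_i(w_i-w_i(0))+\sum_o\beta_jv_o.$$

If all the defining equalities are relaxed to "$\ge$", then (3.6) and (3.11) give

$$w_{\rm last}\ge F(z,y)+\frac12\sum_{i\ge1}\gamma_i|w_i-w_i(z)|-\sum_o\beta_j\rho_j|w_o-G_o(z)|\ge F(z,y).$$

So the program is exact.

*Case (b).* Use only the clock units and the units (3.9), including those with $j=d$. Choose the weights, $\phi$ and $A_d$ as above. They do not depend on $P$.

If $P$ is a constant $\sigma$, then write $(a,\sigma)$ has a gate of the form (3.9), and the other write gates are zero. The preceding argument then applies unchanged. For general $P$, every sufficiently short interval of values of $z$ meets the support of at most one leaf pulse $\pi_{\nu,q+1}$. On the corresponding strip, $F$ agrees with the function built from a constant polynomial. Convexity and the bounds on slopes are local properties, so they hold for $F$. □

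Let $y^\star$ be the vector with $Y_{0,1}=A_0e_S$ and all other registers zero.

**Lemma 3.3** *Let $F$ be as in Lemma 3.2, and let $u(t)=(z(t),y(t))$ solve $u'\in-\partial F(u)$, $u(0)=0$. Then $5/2\le\|u'\|\le4$ almost everywhere, and $y(t)=y^\star$ whenever $F(u(t))\le-4$.*

**Proof.** Lemma 3.2 gives $5/2\le z'\le\|u'\|\le4$. Regard $z(t)$ as given. The curve $y(t)$ solves

$$y'\in-\partial_yF(z(t),y),\qquad y(0)=0. \tag{3.12}$$

By monotonicity of the subdifferential, (3.12) has at most one solution. It therefore suffices to construct one.

Our solution will keep all entries of level $j$ in $[0,A_j]$. At such a point $g_o\le\rho_j$ for every operation of level $j$. If $G_o=0$, the term of $o$ in (3.3) is then at its minimum, so it has zero as a subgradient. Thus $y$ may be kept constant between the pulses that occur in gates, and during such a pulse only its own operation matters.

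Suppose that a pulse of $o$ begins at $y=\bar y$. Suppose also that there are a vector $\xi\ne0$ and a number $0<\bar s\le A_j$ such that

$$\xi\in\partial g_o(\bar y-s\xi),\qquad g_o(\bar y-s\xi)=\|\xi\|^2(\bar s-s)\qquad(0\le s\le\bar s). \tag{3.13}$$

Let $\Theta$ be the subdifferential of $r\mapsto r_+$. Starting from $s=0$, solve

$$s'\in\beta_j\,\Theta\big(\|\xi\|^2(\bar s-s)-\rho_j(1-G_o(z(t)))\big).$$

A solution exists, since the right side is bounded and upper semicontinuous with nonempty closed convex values. It is nondecreasing and never exceeds $\bar s$. By (3.13), the curve $\bar y-s(t)\xi$ satisfies the inclusion in (3.12). The pulse equals one for a time of at least $B^{-j-1}/4=A_j/\beta_j$, and during that time $s'=\beta_j$ until $s=\bar s$. Hence the pulse moves $y$ exactly to $\bar y-\bar s\xi$.

We verify (3.13) for the three operations.

*Write.* If $Y_{d,a}=0$, take $\xi=\nabla g_o$ and $\bar s=A_d$. The result is $Y_{d,a}=A_de_\sigma$.

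*Decode.* Put $A=A_{j+1}$. Suppose that $Y_{j,a}=0$ and $Y_{j+1,i}=Ae_{c_i}$ for all $i$, with $c\in\mathcal C$. Let $\xi$ be the gradient of the piece of (3.2) that belongs to $c$, and take $\bar s=A/2$. Along the segment,

$$Y_{j+1,i}=(A-s)e_{c_i},\qquad Y_{j,a}=ks\,e_{\Gamma(c)}.$$

Any other codeword differs from $c$ in at least $k^2$ positions. The piece of $c$ therefore exceeds the piece of that codeword by at least $k^2(A-s)-k^2s\ge0$. So $\xi$ is a subgradient, and

$$g_o=q(A-s)-k^2s-k^2A/2=3k^2(A/2-s).$$

Since $\|\xi\|^2=q+k^2=3k^2$, this is (3.13). The result is $Y_{j,a}=A_je_{\Gamma(c)}$ and $Y_{j+1,i}=(A/2)e_{c_i}$.

*Erase.* From that state, take the gradient $\xi$ of the piece of $c$, and $\bar s=A/2$. This piece remains maximal and equals $q(A/2-s)$. The result is $Y_{j+1,i}=0$ for all $i$.

All these segments respect the stated bounds on the entries. Induction upward from the leaves now shows the following for every node $\nu$ of depth $j$ with last digit $a$. If $Y_{j,a}$ and all deeper registers vanish when $z$ enters $I_\nu$, then the only net effect of crossing $I_\nu$ is to set $Y_{j,a}=A_je_{\lambda(\nu)}$.

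Applying this to the root, we get $y(t)=y^\star$ once $z(t)\ge1$. For $0\le z\le1$, (3.3) gives $F\ge-10/3>-4$, which completes the proof. □

The function $F$ is nonsmooth and has exponentially many pieces. We now replace it by a short potential of the form (1.2). The variables of the program become additional coordinates, scaled so that moving them costs almost nothing.

**Lemma 3.4** *Fix the loss $\ell$. Given the program of Lemma 3.2(a) and a power of two $\varepsilon\le1/2$, one can compute in time polynomial in $W+\log\varepsilon^{-1}$ a potential (1.2) and a rational point $x_0$ with the following properties. The coordinates of $x$ include $y$, and $C_\ell$ depends only on $\ell$.*

*(i) We have $\|\nabla f(x_0)\|\le C_\ell$, and the $y$-part of $x(1)$ is within $\varepsilon$ of $y^\star$.*

*(ii) For a hinge loss, $\Omega$ is nonempty, $\operatorname{dist}(x_0,\Omega)\le C_\ell$, and the $y$-part of $x_\infty$ is within $3\varepsilon$ of $y^\star$.*

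**Proof.** All implied constants depend only on $\ell$. Put $\Phi(u)=\ell(F(u)+5)$. With $u(\cdot)$ as in Lemma 3.3, let $v(t)=u(s(t))$, where

$$s'=\ell'(F(u(s))+5),\qquad s(0)=0.$$

Then $-v'\in\partial\Phi(v)$ and $\|v'\|\le4\ell'(5)$. The function $r(t)=F(v(t))+5$ satisfies $r(0)=5$ and $-16\ell'(r)\le r'\le-6\ell'(r)$. Since $\ell'(1)\ge2/3$, we get $r(1)\le1$. So the $y$-part of $v(t)$ equals $y^\star$ for all $t\ge1$.

For the logistic loss put $T=1$. For a hinge loss put $T=\varepsilon^{1-p}$; the bounds on $r'$ then give $0\le r(T)\le\varepsilon$. In this case $\|v(T)\|\le2$, because $F$ falls by at least $5/2$ per unit length of the curve.

Suppose that the program has $n_w$ variables, and that the absolute values of the coefficients of each $l_{ih}$ sum to at most $K_0$. Put $\Lambda=n_w(1+K_0)^{n_w}$. Then $u\mapsto w(u)$ is $\Lambda$-Lipschitz. If each inequality $w_i\ge l_{ih}(u,w)$ is violated by at most $\zeta$, we can restore all of them by raising the $w_i$ in order, each by at most $\Lambda\zeta$. Exactness then gives

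$$F(u)\le w_{\rm last}+\Lambda\zeta. \tag{3.14}$$

Let $\eta\le1/(2T)$ be a small positive rational number and put $\mu=\eta/\Lambda$. Write $x=(u,\mu w)$ and define

$$f(x)=\ell(w_{\rm last}+5)+\sum_{i,h}\ell\big(K^2(l_{ih}(u,w)-w_i)-K\big).$$

This has the form (1.2). The map $E(u)=(u,\mu w(u))$ is $2$-Lipschitz. We claim that, for an integer $K$ of polynomial bit length,

$$f(E(u))\le\Phi(u)+\eta,\qquad\text{and}\qquad\Phi(u)\le f(x)+\eta\quad\text{if }f(x)\le c_0:=\ell(5)+1. \tag{3.15}$$

The first inequality follows from $\ell(-K)\le e^{-K}$. For the second, note that $\ell\ge0$ and $\ell(r)\ge r-1$. So if $f(x)\le c_0$, every argument of $\ell$ in $f(x)$ is at most $c_0+1$. For $K\ge c_0+1$ all violations are then at most $2/K$. If also $K\ge2\Lambda$, (3.14) gives $\Phi(u)\le f(x)+2\ell'(c_0+2)\Lambda/K$, and the claim follows.

To obtain an initial point with a bounded gradient, let $\bar x$ minimize $f(x)+\|x-E(0)\|^2/(2\eta)$, and put $D=\|\bar x-E(0)\|$. Then $f(\bar x)\le\ell(5)+\eta$. By (3.15) and the inequality $\Phi(u)\ge\Phi(0)-4\ell'(5)\|u\|$,

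$$\frac{D^2}{2\eta}\le f(E(0))-f(\bar x)\le4\ell'(5)D+2\eta.$$

Hence $D=O(\eta)$ and $\|\nabla f(\bar x)\|=D/\eta=O(1)$. Within distance one of $\bar x$, the Hessian of $f$ has a bound of polynomial bit length. The ellipsoid method therefore finds in polynomial time a rational $x_0$ with

$$\|x_0-E(0)\|=O(\eta),\qquad\|\nabla f(x_0)\|=O(1),\qquad f(x_0)\le c_0.$$

The trajectory $x(t)$ stays in $\{f\le c_0\}$. Write $\hat u(t)$ for its $u$-part, and put $e(t)=\|x(t)-E(v(t))\|$. From (2.1), the inclusion $-v'\in\partial\Phi(v)$ and (3.15),

$$\tfrac12(e^2)'\le f(E(v))-f(x)+\Phi(\hat u)-\Phi(v)+\mu\Lambda\|v'\|e\le2\eta+O(\eta)e.$$

Thus $e=O(\sqrt{\eta T})$ on $[0,T]$. Taking $\eta$ to be a small constant multiple of $\varepsilon^2/T$ gives $e\le\varepsilon$ there, which proves (i).

For a hinge loss, obtain $u^\star$ from $v(T)$ by adding $\varepsilon$ to the $z$-coordinate. By (3.7), $F(u^\star)+5\le0$, so $E(u^\star)\in\Omega$. This point lies at distance $O(1)$ from $x_0$ and has $y$-part $y^\star$. Finally,

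$$\|x_\infty-E(u^\star)\|\le\|x(T)-E(u^\star)\|\le3\varepsilon.\qquad\square$$

## 4. The complexity analysis

A $\kappa$-CNF formula is a conjunction of clauses, each containing at most $\kappa$ literals. SETH states that for every $c<1$ there is a $\kappa$ such that satisfiability of $\kappa$-CNF formulas in $m$ variables cannot be decided in time $O(2^{cm})$. Randomized SETH is the same statement for algorithms with bounded error.

We use the sparsification lemma of Impagliazzo, Paturi and Zane [14]. For all $\kappa$ and $\delta>0$ there is a constant $C_{\kappa,\delta}$ with the following property. In time $2^{\delta m}m^{O(1)}$, any $\kappa$-CNF formula in $m$ variables can be written as a disjunction of at most $2^{\delta m}$ such formulas, each with at most $C_{\kappa,\delta}m$ clauses.

**Theorem 4.1** *Assume SETH, and let $r>1$. For the logistic loss and for each hinge loss, no deterministic algorithm for Problem T has uniform order $r$. For each hinge loss, no deterministic algorithm for Problem E has uniform order $r$. Under randomized SETH, the same holds for randomized algorithms that succeed with probability at least $2/3$.*

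**Proof.** Suppose that such an algorithm exists. Choose $\delta>0$, depending only on $r$, with

$$2\delta+(1+\delta)/r<1. \tag{4.1}$$

Fix $\kappa$ and take a $\kappa$-CNF formula in $m$ variables. Constants below, including the degrees of polynomials in $m$, may depend on $\kappa$, $\delta$ and the algorithm.

Apply the sparsification lemma and put $\Delta=\lceil\kappa C_{\kappa,\delta}/\delta\rceil$. In each resulting formula, at most $\delta m$ variables occur in more than $\Delta$ clauses. We try all values of these variables. It remains to decide at most $2^{2\delta m}$ formulas in which every variable occurs in at most $\Delta$ clauses. Consider one of them, with $m_1\ge1$ clauses.

Choose a constant integer $s\ge1$ with $2900\Delta s\le2^{\delta s}$, and put

$$H=2^s,\qquad d=\lceil m/s\rceil,\qquad k=\big\lceil\sqrt{\Delta sH}\,\big\rceil,\qquad q=2k^2.$$

Add unused variables so that there are $sd$ in all. Divide them into $d$ blocks of size $s$, and identify the assignments of one block with $[H]$.

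Let $Q>q$ be a prime with $Q=m^{O(1)}$. Each clause depends on at most $\kappa$ blocks. Interpolate its indicator by a polynomial over $\mathbb F_Q$ in the corresponding variables, of degree less than $H$ in each. Let $P$ be the product of these clause polynomials. A block meets at most $\Delta s$ clauses, so $P$ has degree at most $\Delta sH\le k^2$ in each variable. The sum $S$ in (3.1) is the number of satisfying assignments modulo $Q$.

Next we give $P$ by patterns. Fix a generator $\alpha$ of $\mathbb F_Q^\times$. For each clause, consider all assignments of values in $[q]$ to its digits. Each of these at most $q^\kappa$ assignments is a pattern. List it $e$ times if the clause polynomial takes the value $\alpha^e$ there, with $0\le e\le Q-2$. List it $Qm_1$ times if the value is zero. The table is

$$\psi(t)=\alpha^t\quad(t<Qm_1),\qquad\psi(t)=0\quad(t\ge Qm_1).$$

Since $k$ and $q$ are constants, $W=m^{O(1)}$. Also $725k^2\le2900\Delta sH\le2^{(1+\delta)s}$, so (3.8) gives

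$$A_0^{-1}\le2^{(1+\delta)m}m^{O(1)}. \tag{4.2}$$

Let $\varepsilon$ be the largest power of two not exceeding $A_0/10$. Lemmas 3.2(a) and 3.4 produce, in time $m^{O(1)}$, an instance with $L=m^{O(1)}$. Run the assumed algorithm with a tolerance that is a small constant multiple of $\varepsilon$, so that its absolute error is at most $\varepsilon$. The $y$-part of its answer is within $4\varepsilon<A_0/2$ of $y^\star$. The position of the largest entry of $Y_{0,1}$ is therefore $S$. By (1.3) and (4.2), this takes time $2^{(1+\delta)m/r}m^{O(1)}$.

Do this for the first $sd+1$ primes above $q$. They are of size $m^{O(1)}$, and their product exceeds $2^{sd}$. So the formula is satisfiable exactly when one of the residues is nonzero. The total time for the original formula is

$$2^{(2\delta+(1+\delta)/r)m}\,m^{O(1)}.$$

The coefficient of $m$ in the exponent is independent of $\kappa$, and it is less than one by (4.1). This contradicts SETH. For a randomized algorithm, repeat each call $O(m)$ times and take the majority of the residues. □

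When the potential is accessed through oracles, no hypothesis is needed. A *derivative call* returns the value of $f$ and all its derivatives up to any requested order at one point. A *proximal call* returns an exact backward Euler step from any point, with any step size. A quantum algorithm may make these calls in superposition, with the arguments and rounded answers encoded in finite registers.

**Theorem 4.2** *For every $0<\delta<1$ there is a constant $C_\delta$ such that the following holds for all sufficiently small $\varepsilon$. There is a finite family of convex $C^\infty$ functions on $R^n$, with $n\le C_\delta\log\varepsilon^{-1}$, each of which has $\|\nabla f\|\le4$ and a minimizer within distance $2$ of $x_0=0$. Any randomized or quantum algorithm that, for every member of the family, computes $x(1)$ within $\varepsilon$ with probability at least $2/3$ needs at least $\varepsilon^{-1+\delta}$ derivative or proximal calls in the worst case. The same holds for $x_\infty$.*

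**Proof.** Choose an even $k$ so large that $H=k^2/2$ satisfies $H\ge(725k^2)^{1-\delta/2}$, and fix a prime $Q>q$. Constants below depend on $\delta$. Let $d$ be the largest integer for which the right side of (3.8), with $M=0$, is at least $10\varepsilon$. Then

$$n=1+(d+1)qQ=O(\log\varepsilon^{-1}),\qquad H^d\ge\varepsilon^{-1+\delta/2}(\log\varepsilon^{-1})^{-O(1)}. \tag{4.3}$$

For each admissible polynomial $P$, take $F$ from Lemma 3.2(b) and put $\hat F=\max\{F,-4\}$. Let $f$ be the convolution of $\hat F$ with a smooth probability density supported in the ball of radius $\zeta$ about the origin. Then $f$ is convex and $4$-Lipschitz, and $|f-\hat F|\le4\zeta$.

The trajectory $v$ of $\hat F$ follows that of $F$ until $F=-4$, and then stops. By Lemma 3.3 it stops before time one, at a point of norm at most $8/5$ with $y$-part $y^\star$. Inequality (2.1) gives $\|x(1)-v(1)\|\le4\sqrt\zeta$. Add $2\zeta$ to the $z$-coordinate of $v(1)$. By (3.7) and the Lipschitz bound, $F\le-4$ on the ball of radius $\zeta$ about the resulting point, so this point minimizes $f$. Hence $x_\infty$ lies within $4\sqrt\zeta+2\zeta$ of it. For small $\zeta$, an $\varepsilon$-approximation of $x(1)$ or of $x_\infty$ therefore determines $S$.

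We also take $\zeta\le B^{-d-1}/8$. The support of a leaf pulse $\pi_{\nu,q+1}$ is at distance more than $B^{-d-1}$ from the ends of $I_\nu$. So on any strip $\{z\in I\}$ with $|I|\le B^{-d-1}/2$, the function $f$ depends on at most one leaf value $P(\nu)$, and $\nu$ is determined by $I$. On $\{z\le0\}$ and $\{z\ge1\}$ it depends on none. A derivative call can thus be answered from one value of $P$.

For a proximal call at $x$ with step $h$, consider the strictly convex function

$$z\mapsto\min_y\Big\{f(z,y)+\frac{\|(z,y)-x\|^2}{2h}\Big\}.$$

Its germ at any point is determined by one value of $P$. Bisection with $O(d)$ values locates its minimizer in an interval of length at most $B^{-d-1}/2$, or in one of the two outer half-lines. One more value then determines the answer. Thus each call can be simulated with $O(d)$ queries to $P$. For a quantum call, we perform this simulation reversibly and then undo its intermediate steps.

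It remains to bound the number of queries needed to find $S$. The argument is that of [1, 15]. Let $X$ be a set of fewer than $H^d$ leaves. By counting dimensions, some nonzero polynomial $U$ of degree less than $H$ in each variable vanishes on $X$. It is nonzero at some $b\in[H]^d$. Multiply $U$ by the Lagrange basis polynomial of $b$ on this grid, and normalize. We obtain a polynomial $P_0$ of degree at most $k^2$ in each variable that vanishes on $X$ and has sum $1$ over $[H]^d$.

Now choose $P$ uniformly at random. Adding multiples of $P_0$ shows that its values on $X$ are independent of $S$. For a randomized or quantum algorithm with $t$ queries, the probability of any outcome is a linear combination of functions that each depend on at most $2t$ input values [3]. If $2t<H^d$, the outcome is therefore independent of $S$. Since $S$ is uniform, the algorithm finds it with probability at most $1/Q<2/3$.

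Hence the number of calls is at least a constant multiple of $H^d/d$. By (4.3), this exceeds $\varepsilon^{-1+\delta}$ for small $\varepsilon$. □

## 5. Final remarks

Under SETH, Theorems 2.3 and 4.1 show that the optimal uniform order for Problems T and E is exactly one, whatever integration formula, time step control or algebraic preprocessing is used. Theorem 4.2 applies without any hypothesis to Rosenbrock methods, since their stages and their trust region tests use only derivative calls. Thus the better transient accuracy of a second order formula cannot be turned into a better worst-case exponent that is uniform in the stiffness, even for convex systems.

These are worst-case statements. They do not contradict the classical order of a method on a fixed problem, or B-convergence when the solution has moderate derivatives. Our hard systems have growing dimension, and we do not determine the best randomized order in a fixed dimension. Finally, the hypothesis in Theorem 4.1 cannot be dropped without proving $\mathrm P\ne\mathrm{PSPACE}$, because Algorithm 2.1 runs in space polynomial in $L+\log\varepsilon^{-1}$.

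## References

[1] S. Aaronson and A. Wigderson (2009), *Algebrization: a new barrier in complexity theory*, ACM Trans. Comput. Theory, Vol. 1, Article 2.

[2] A. Abboud, A. Rubinstein and R. Williams (2017), *Distributed PCP theorems for hardness of approximation in P*, Proc. 58th IEEE Symposium on Foundations of Computer Science, pp. 25-36.

[3] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf (2001), *Quantum lower bounds by polynomials*, J. ACM, Vol. 48, pp. 778-797.

[4] H. Brezis (1973), *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam.

[5] V. Chatziafratis, T. Roughgarden and J. R. Wang (2019), *On the computational power of online gradient descent*, Proc. Conference on Learning Theory, pp. 624-662.

[6] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani (2024), *The complexity of computing KKT solutions of quadratic programs*, Proc. 56th ACM Symposium on Theory of Computing.

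[7] J. Fearnley and R. Savani (2015), *The complexity of the simplex method*, Proc. 47th ACM Symposium on Theory of Computing, pp. 201-208.

[8] M. Grötschel, L. Lovász and A. Schrijver (1988), *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin.

[9] E. Hairer and G. Wanner (1996), *Solving Ordinary Differential Equations II*, 2nd ed., Springer, Berlin.

[10] S. Heinrich and B. Milla (2008), *The randomized complexity of initial value problems*, J. Complexity, Vol. 24, pp. 77-88.

[11] D. J. Higham (1999), *Trust region algorithms and timestep selection*, SIAM J. Numer. Anal., Vol. 37, pp. 194-210.

[12] A. J. Hoffman (1952), *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, Vol. 49, pp. 263-265.

[13] R. Impagliazzo and R. Paturi (2001), *On the complexity of k-SAT*, J. Comput. System Sci., Vol. 62, pp. 367-375.

[14] R. Impagliazzo, R. Paturi and F. Zane (2001), *Which problems have strongly exponential complexity?*, J. Comput. System Sci., Vol. 63, pp. 512-530.

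[15] A. Juma, V. Kabanets, C. Rackoff and A. Shpilka (2009), *The black-box query complexity of polynomial summation*, Comput. Complexity, Vol. 18, pp. 59-79.

[16] B. Kacewicz (1984), *How to increase the order to get minimal-error algorithms for systems of ODE*, Numer. Math., Vol. 45, pp. 93-104.

[17] B. Kacewicz (2006), *Almost optimal solution of initial-value problems by randomized and quantum algorithms*, J. Complexity, Vol. 22, pp. 676-690.

[18] A. Kawamura (2010), *Lipschitz continuous ordinary differential equations are polynomial-space complete*, Comput. Complexity, Vol. 19, pp. 305-332.

[19] C. T. Kelley and D. E. Keyes (1998), *Convergence analysis of pseudo-transient continuation*, SIAM J. Numer. Anal., Vol. 35, pp. 508-523.

[20] C. Lund, L. Fortnow, H. Karloff and N. Nisan (1992), *Algebraic methods for interactive proof systems*, J. ACM, Vol. 39, pp. 859-868.

[21] X.-L. Luo, C. T. Kelley, L.-Z. Liao and H. W. Tam (2006), *Combining trust region techniques and Rosenbrock methods for gradient systems*, preprint.

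[22] R. H. Nochetto, G. Savaré and C. Verdi (2000), *A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations*, Comm. Pure Appl. Math., Vol. 53, pp. 525-589.

[23] J. Rulla (1996), *Error analysis for implicit approximations to solutions to Cauchy problems*, SIAM J. Numer. Anal., Vol. 33, pp. 68-87.

[24] R. Williams (2016), *Strong ETH breaks with Merlin and Arthur: short non-interactive proofs of batch evaluation*, Proc. 31st Conference on Computational Complexity, Article 2.

[25] D. Yarotsky (2017), *Error bounds for approximations with deep ReLU networks*, Neural Networks, Vol. 94, pp. 103-114.
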